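\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\KL}[2]{D_\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}{d_\mathrm{TV}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sigm}{sigm}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{The best optimistic lower layer is $\PSPACE$-hard\\
to approximate for samplable data}
\author{Claude}
\date{Autonomous unpublished manuscript}

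\begin{document}
\maketitle

\begin{abstract}
A deep generative model can be trained one layer at a time by choosing
the bottom layer that would perform best under an ideal distribution of
its hidden units. We show that, in the worst case, this first step is
harder than training the whole model, unless the polynomial hierarchy
collapses. Let the data distribution be given by a sampling circuit, and
let the bottom layer be an arbitrary sigmoid layer with $m$ binary hidden
units. For every fixed $\eps>0$, finding a layer within $m^{1-\eps}$ nats
of the optimistic optimum is $\PSPACE$-hard. The exponent is optimal
unless the hierarchy collapses: for polynomially bounded weights, accuracy
$\eps m$ can be reached inside the hierarchy, where joint training of a
polynomial-size model can be done to inverse polynomial accuracy. Under
the same assumptions, restricting the inference model to polynomial size
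can cost $m^{1-\eps}$ nats, even when the bottom layer is adapted to it.
\end{abstract}

\section*{Introduction}

The reason for training a deep generative model layer by layer
\cite{Hinton2006} is computational: one large optimization problem is
traded for several problems that ought to be easier. The difficulty is to
choose a criterion for the bottom layer before the other layers exist.

Arnold and Ollivier \cite{AO} proposed to give each bottom layer the
log-likelihood it would have under the most favourable distribution of
its hidden units. This is the \emph{best latent marginal} (BLM) upper
bound, and its maximizer is the \emph{best optimistic lower layer}
(BOLL). They proved that the BOLL is part of a global optimum whenever the
upper layers can reproduce its latent marginal, and they bounded the loss
otherwise. Their theorem supposes that the optimistic problem has been
solved exactly. To come close, they recommend optimizing over a very rich
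inference model.

We ask how close one can come. Optimism removes the upper layers from the
problem and makes it concave in the latent distribution, so it looks like a
simplification. We show that it raises the worst-case complexity from
within the polynomial hierarchy to $\PSPACE$, when the data distribution
is described by a sampler. This holds for a single sigmoid layer with no
constraint on its weights, and with a tolerance of $m^{1-\eps}$ nats for
$m$ hidden units (Theorem~\ref{thm:main}). For comparison, the whole
benefit of the best latent marginal over the uniform one is never more
than $m\log2$ nats. The previous hardness results we know of for such
models concern $\NP$-hardness or one-way functions \cite{Long,Pareek}, and
do not distinguish layer-wise from joint training.

Section~\ref{sec:setting} describes the computational problems, and
Section~\ref{sec:main} states the results.

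We first build a layer that can generate white noise exactly when a
quantified Boolean formula is true (Section~\ref{sec:noise}). This alone
says nothing about training, since another layer generates white noise
trivially. The main step is to add data which force every good layer to
have the intended weights (Section~\ref{sec:pin}, with one proof postponed
to Section~\ref{sec:pinproof}). A second use of this device prevents
independent copies of the problem from sharing their hidden units, and
gives a nearly linear gap (Section~\ref{sec:amplify}).

In Sections~\ref{sec:joint} to~\ref{sec:related} we prove the
complementary upper bounds, draw the consequence for inference models, and
discuss earlier work.

\section{Layer-wise training as a computational problem}
\label{sec:setting}

\subsection{Bottom layers and the BLM upper bound}

A \emph{layer} $\theta$ of shape $(m,n)$ consists of $n$ real affine forms
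$\lambda_1,\dots,\lambda_n$ on $\{0,1\}^m$. Their linear coefficients are
the weights and their constant terms are the biases. Given the hidden
state $h$, the visible units $x_1,\dots,x_n$ are independent, and $x_i=1$
with probability
\[
p_i(h)\deq\sigm\lambda_i(h),\qquad \sigm t\deq 1/(1+e^{-t}).
\]
For a distribution $Q$ on hidden states, write
$(\theta Q)(x)\deq\sum_hP_\theta(x|h)Q(h)$. Logarithms are natural.

The BLM upper bound \cite{AO} for a data distribution $P_\D$ is
\begin{equation}
\U_\D(\theta)\deq\max_Q\,\E_{x\sim P_\D}\log(\theta Q)(x).
\label{eq:U}
\end{equation}
An inference model $q(h|x)$ supplies the candidate
$q_\D(h)\deq\sum_xq(h|x)P_\D(x)$, and every $Q$ arises in this way. The
\emph{deficit} of $\theta$ is
\[
\Delta(\theta)\deq\min_Q\KL{P_\D}{\theta Q}=-H(P_\D)-\U_\D(\theta),
\]
where $H$ is the entropy. Thus the BOLL problem is to minimize the deficit
over the layers of a given shape.

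\subsection{Data, top models and complexity}

The data distribution is given by a \emph{sampler}: a Boolean circuit which
turns fair random bits into a sample of $P_\D$. This separates the cost of
optimization from that of collecting data. It is also the form in which a
stochastic inference model passes its target $q_\D$ to the next layer.

A \emph{polynomial top model} is a family
$P_{\theta_J}(h)\propto\sum_{h'}F(\theta_J,h,h')$, where $\theta_J$ and
$h'$ are bit strings of polynomial length and $F$ is a positive integer
computable in polynomial time. Up to rounding, this covers restricted
Boltzmann machines, sigmoid belief networks and deep belief networks with
polynomial size and polynomially bounded parameters.

A task is \emph{solvable in $\PH$} if a polynomial-time algorithm solves it
with an oracle for some fixed level of the polynomial hierarchy. No
$\PSPACE$-hard task is solvable in $\PH$ unless $\PH=\PSPACE$, in which
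case the hierarchy collapses. We use two classical results.
\begin{itemize}
\item Deciding the truth of a quantified Boolean formula, with all
quantifiers in front of a conjunctive normal form, is $\PSPACE$-complete
\cite{SM}.
\item Let $F(y,y')$ be a nonnegative integer function computable in $\PH$,
with $y'$ of polynomial length. Then approximating $\sum_{y'}F(y,y')$
within a factor $1\pm1/k$, for $k$ in unary, is solvable in $\PH$. This is
Stockmeyer's theorem \cite{Stockmeyer} relative to an oracle.
\end{itemize}

\section{The cost of optimism}

\subsection{A theoretical limit}
\label{sec:main}

We construct data for which the truth of a formula can be read from the
weights of any layer with a good BLM upper bound.

\begin{thm}
\label{thm:main}
Fix $\eps\in(0,1)$. From a quantified Boolean formula $\Psi$ one can
compute, in polynomial time, a sampler for a distribution $P_\D$ on
$\{0,1\}^n$, a width $m\leq n$, two layers $\theta^0,\theta^1$ of shape
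$(m,n)$ with integer parameters of magnitude $O(\log^2n)$, and a test on
weight matrices, with the following properties.
\begin{itemize}
\item The test runs in polynomial time on rational weights. It accepts
$\theta^1$ and rejects $\theta^0$.
\item Let $\theta$ be any layer of shape $(m,n)$, with arbitrary real
parameters, such that
\begin{equation}
\U_\D(\theta)\geq\max\{\U_\D(\theta^0),\U_\D(\theta^1)\}-m^{1-\eps}.
\label{eq:near}
\end{equation}
Then the test accepts $\theta$ if and only if $\Psi$ is true.
\item If $\Psi$ is true, then $\Delta(\theta^1)\leq1$. If $\Psi$ is false,
then $\Delta(\theta)>m^{1-\eps}+1$ for every layer of shape $(m,n)$.
\end{itemize}
In particular, given a sampler and a width $m$, it is $\PSPACE$-hard to
find a layer whose BLM upper bound is within $m^{1-\eps}$ of the supremum.
\end{thm}

Two questions motivate the BLM in \cite[Section~1.2]{AO}: how to find a
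good bottom layer, and how to compare two given ones, before the rest of
the model is trained. The theorem applies to both. Indeed, by its first two
items, exactly one of $\theta^0,\theta^1$ satisfies \eqref{eq:near}, and
which one depends on the truth of $\Psi$. So comparing two BLM upper
bounds is $\PSPACE$-hard even when they are known to differ by more than
$m^{1-\eps}$.

The next statement, which follows from classical tools, gives the points
of comparison.

\begin{thm}
\label{thm:upper}
Let a sampler be given, together with integers $m,B,k$ in unary. Consider
the layers of width $m$ with parameters in $[-B,B]$.
\begin{itemize}
\item For any fixed polynomial top model, maximizing the log-likelihood
jointly over $(\theta,\theta_J)$ to within $1/k$ is solvable in $\PH$.
\item For any fixed $\eps>0$, evaluating and maximizing $\U_\D$ to within
$\eps m$ are solvable in $\PH$.
\item Evaluating and maximizing $\U_\D$ to within $1/k$ are solvable in
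polynomial space.
\end{itemize}
\end{thm}

Since $\theta^0$ and $\theta^1$ have small parameters, the hardness in
Theorem~\ref{thm:main} also applies to this bounded class. Hence, unless
$\PH=\PSPACE$, even an oracle for joint training to inverse polynomial
accuracy does not allow one to find a rough BOLL in polynomial time.

There is also a consequence which does not refer to any training algorithm.

\begin{cor}
\label{cor:inference}
Assume $\PH\neq\PSPACE$. Fix $\eps\in(0,1)$ and a polynomial bound $s$ in
the size of the sampler. There are infinitely many samplers and widths $m$
for which some layer has deficit at most $1$, and yet
\[
\KL{P_\D}{\theta q_\D}>m^{1-\eps}
\]
for every layer $\theta$ of width $m$ with parameters in $[-s,s]$ and every
inference model $q$ sampled by a circuit of size at most $s$. This remains
true if the circuit may use gates that solve satisfiability.
\end{cor}

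\begin{rem}
The description of the data matters. If $P_\D$ is an explicit list of $N$
points, some maximizer in \eqref{eq:U} has at most $N$ atoms
\cite{Lindsay}. For bounded parameters it can then be guessed together with
$\theta$, and an $\NP$ oracle suffices to approximate the optimum. Our
results concern the criterion for the underlying distribution.
\end{rem}

The proof of Theorem~\ref{thm:main} occupies the next three subsections.
Constants denoted $C_i$ or hidden in $O(\cdot)$ are absolute.

\subsection{A layer that evaluates a formula}
\label{sec:noise}

It is convenient to design layers with infinite gain.

\begin{defi}
A \emph{sign layer} $\Pi$ is given by affine forms $\ell_1,\dots,\ell_n$
with integer coefficients. Given $h$, its visible units are independent,
with means $\pi_i(h)=0$, $\frac12$ or $1$ according as $\ell_i(h)$ is
negative, zero or positive. It is \emph{$r$-local} if each form involves at
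most $r$ hidden units and vanishes at some hidden state.
\end{defi}

Let $B\Pi$ be the ordinary layer with forms $B\ell_i$. Since
$\sigm B\geq\exp(-e^{-B})$,
\begin{equation}
P_{B\Pi}(x|h)\geq\exp(-ne^{-B})\,\Pi(x|h)\qquad\text{for all }x,h.
\label{eq:gain}
\end{equation}

\begin{prop}
\label{prop:noise}
From $\Psi$ one can compute in polynomial time a $4$-local sign layer
$\Pi_0$ and a number $\gamma\in(0,1)$, with $1/\gamma$ polynomial in
$|\Psi|$, such that:
\begin{itemize}
\item If $\Psi$ is true, then $\Pi_0Q_0$ is uniform for some $Q_0$.
\item If $\Psi$ is false, there is a function $\varphi$ of the visible
units, with $|\varphi|\leq1$, whose mean is at least $\gamma$ under the
uniform distribution and at most $0$ under every $\Pi_0(\cdot|h)$.
\end{itemize}
\end{prop}

\begin{proof}
We pass from $\Psi$ to polynomials, then to a tiling problem, then to a
layer.

\emph{Polynomials.} This step is the arithmetization of
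\cite{LFKN,Shamir,Shen}, arranged as in \cite{TV}. We may assume that each
variable occurs at most three times. To ensure this, replace the
occurrences of a variable $y$ by new variables $y^1,\dots,y^t$, quantified
existentially after all the original ones, and add the implications
$y\to y^1\to\dots\to y^t\to y$.

Let $k$ be the number of variables, numbered from the outermost quantifier,
and let $L=k(k+1)$. Let $\F$ be the field of characteristic $2$ with
$6L\leq|\F|<12L$, its elements being written as bit strings. Represent a
negated variable by $1-u_j$ and a clause by $1-\prod(1-\text{literal})$.
The product of the clauses is a polynomial $f_L(u_1,\dots,u_k)$.

Define $f_{L-1},\dots,f_0$ by operations of the form
\begin{equation}
f_{i-1}(u)=R_i\big(u_{j_i},\,f_i(u|_{u_{j_i}=0}),\,f_i(u|_{u_{j_i}=1})\big).
\label{eq:rec}
\end{equation}
Namely, for $j=k,\dots,1$, first make each of the $k$ variables linear in
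turn, using $R_i(t,a,b)=(1-t)a+tb$. Then eliminate $u_j$, using
$R_i=ab$ for a universal quantifier and $R_i=1-(1-a)(1-b)$ for an
existential one. Linearization preserves values on Boolean points. Hence
$f_0$ is the constant $1$ if $\Psi$ is true and the constant $0$ otherwise.
Every $f_i$ has degree at most $3$ in each variable.

\emph{Tiles.} Let $\Sigma$ be the set of univariate polynomials over $\F$
of degree at most $3$, identified with a Boolean cube. A \emph{label} is a
bit string $w=(c,a,b,e)$ with $a,b\in\Sigma$ and $e\in\{0,1\}$. The counter
$c$ is written in Gray code, with just enough bits to reach $2L$. The
number $M$ of labels is polynomial in $L$. A label is even or odd according
to its number of ones.

For $g\in\Sigma$, the \emph{room} $(c,g)$ is the subcube of labels with
counter $c$ and with $a=g$ (if $c$ is even) or $b=g$ (if $c$ is odd). The
rooms partition the labels. Two rooms $(c,g)$ and $(c+1,g')$ together
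determine $(a,b)$. So there is a unique pair of adjacent labels, the first
even and in $(c,g)$, the second odd and in $(c+1,g')$. Call it the
\emph{door} between these rooms. Fix an odd label $w_0$ in the room
$(0,0)$.

At a point $u\in\F^k$, the room $(c,g)$ with $c\leq2L$ \emph{claims} the
value
\[
v_0(u,g)=1,\qquad v_{2i-1}(u,g)=R_i(u_{j_i},g(0),g(1)),\qquad
v_{2i}(u,g)=g(u_{j_i}),
\]
where $1\leq i\leq L$. The claim is \emph{correct} if it equals
$f_{\lfloor c/2\rfloor}(u)$. The \emph{tiles} are the following subcubes of
the Boolean cube of all pairs $(u,w)$:
\begin{enumerate}
\item $\{u\}\times\{w,w'\}$, for adjacent labels in one room, both
different from $w_0$;
\item $\{u\}$ times the door from $(2i,g)$ to $(2i+1,g')$, for $0\leq i<L$,
provided the two rooms claim the same value at $u$;
\item a line of $\F^k$ parallel to axis $j_i$, times the door from
$(2i-1,g)$ to $(2i,g)$, for $1\leq i\leq L$ and any $g$;
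\item the points $(u,w_0)$, and the points $(u,w)$ where $w$ is an even
label in a room $(2L,g)$ whose claim at $u$ is correct.
\end{enumerate}
Tiles can be recognized in polynomial time, since only $f_L$ has to be
evaluated.

Suppose $\Psi$ is true. For each $u$, let $g_i$ be the restriction of $f_i$
to the line through $u$ parallel to axis $j_i$. By \eqref{eq:rec}, the
rooms
\[
(0,0),\ (1,g_1),\ (2,g_1),\ (3,g_2),\ \dots,\ (2L,g_L)
\]
all make correct claims at $u$. Use the doors between them. The tiles of
the third kind are chosen consistently, because $g_i$ is the same along its
line. Add the point $(u,w_0)$ and one even point in the last room. Each of
these rooms has now lost one even and one odd label. Removing two such
vertices from a Hamiltonian cycle of the room leaves paths with even
numbers of vertices, which are covered by tiles of the first kind. All
other rooms are also covered by tiles of the first kind. We have obtained a
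partition of the cube into tiles.

Suppose $\Psi$ is false. Put $\omega_i=(1-3/|\F|)^{L-i}\in[\frac12,1]$. If
$w\neq w_0$ lies in a room $(c,g)$, $c\leq2L$, whose claim at $u$ is
incorrect, set $\varphi_0(u,w)=\pm\omega_{\lfloor c/2\rfloor}$, with the
plus sign when $w$ is even. Set $\varphi_0=0$ elsewhere. For each $u$ every
room has sum zero, except the room $(0,0)$, whose sum is $\omega_0$. So the
uniform mean of $\varphi_0$ is at least $1/(2M)$.

The sum of $\varphi_0$ is zero on tiles of the first, second and fourth
kinds. On a tile of the third kind, $\varphi_0$ vanishes if $g$ is the
restriction of $f_i$ to the line. Otherwise $g$ agrees with that
restriction in at most three points, and the sum is at most
$|\F|\,\omega_{i-1}-(|\F|-3)\,\omega_i=0$.

\emph{The layer.} Describe a subcube by two bit strings $y,y'$: coordinate
$i$ is $0$, free or $1$ according as $y_i-y'_i$ is $-1$, $0$ or $1$. Take a
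circuit of AND and NOT gates which checks that $(y,y')$ describes a tile.
The hidden units are $y,y'$, one unit for each gate, and one extra unit $d$
for each AND gate. An accepting computation is expressed by the equations
\[
a+c-1=0\ \ (c=\neg a),\qquad a+b-2c-d=0\ \ (c=a\wedge b),\qquad
c_{\mathrm{out}}-1=0.
\]
The visible units are the \emph{main} units, with forms $y_i-y'_i$, and,
for each equation, a group of units whose form is its left-hand side. Make
the groups large enough that, under the uniform distribution, with
probability at least $\frac12$ no group is constant. This sign layer
$\Pi_0$ is $4$-local.

If $h$ satisfies all equations, the main units are uniform on a tile and
the groups are uniform. Every tile occurs in this way. If $h$ violates an
equation, the corresponding group is constant. When $\Psi$ is true, give
each tile of the partition a probability proportional to its size. When
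$\Psi$ is false, let $\varphi$ be $\varphi_0$ times the indicator that no
group is constant. This proves the proposition with $\gamma=1/(4M)$.
\end{proof}

\subsection{Data that determine the weights}
\label{sec:pin}

We now add visible units that reveal the hidden state. A competing layer of
the same width will need almost all of its states to reproduce them. The
new units are switched off on a small set of states, and this is where the
hard problem will be placed.

\begin{defi}
\label{def:ext}
Let $\Pi$ be a sign layer of shape $(m_0,n_0)$, let $\beta\in(0,1]$, and
let $\tau\geq2$ be an integer. Put
\[
m=m_0+\tau,\qquad \eta=\frac{\beta}{C_0m^2n_0},\qquad K=\lceil200m/\eta\rceil,
\]
where $C_0$ is a sufficiently large constant. Call $\tau$
\emph{admissible} if $(\tau+1)2^{-\tau}\leq\eta$.

The \emph{extension} $\Pi^+$ has hidden state $z=(\mu,h)\in\{0,1\}^m$,
where $\mu=(z_1,\dots,z_\tau)$ has $|\mu|$ ones. Its visible units are
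those of $\Pi$, called the \emph{payload}, and $K$ identical \emph{panels}.
Each panel contains
\begin{itemize}
\item a \emph{display} with form $\tau(z_j-1)+|\mu|-1$, for each $j\leq m$;
\item a \emph{probe} with form $z_k+z_j-2$, for each $k\leq\tau$ and
$j\leq m$.
\end{itemize}
We denote by $P^+$ the output distribution of $\Pi^+$ when $z$ is uniform.
\end{defi}

If $\mu=0$, all panel units are $0$. If $|\mu|\geq2$, the displays of each
panel spell out $z$, and we call $z$ \emph{clear}. The states that are not
clear have density $(\tau+1)2^{-\tau}$. The form of display $j$ vanishes
when $z_j=|\mu|=1$, and that of a probe when $z_k=z_j=1$. So if $\Pi$ is
$r$-local, then $\Pi^+$ is $\max(r,\tau+1)$-local. The least admissible
$\tau$ is $O(\log(2m_0n_0/\beta))$.

To \emph{relabel} a layer is to permute its hidden units and complement
some of them. This does not change the distributions it can generate.
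Below, $\E_z$ is the uniform average.

\begin{prop}
\label{prop:pin}
Let $\tau$ be admissible and let $\theta$ be any layer with the shape of
$\Pi^+$. Let $P'$ be a mixture of the distributions $P_\theta(\cdot|z)$ and
the uniform distribution, and suppose that $D\deq\KL{P^+}{P'}\leq m$. Then,
after relabelling $\theta$,
\[
\sum_{i\in\mathrm{payload}}\E_z\big(p_i(z)-\pi_i(z)\big)^2\leq D+\beta.
\]
\end{prop}

The proof is in Section~\ref{sec:pinproof}. We will use the proposition
once with $D$ very small and once with $D$ almost linear in $m$. For a
local layer, its conclusion controls the weights.

\begin{prop}
\label{prop:weights}
Let $\pi$ be the mean of a sign unit whose form vanishes somewhere and
involves only the hidden units in a set $J$, with $|J|\leq r$. Let
$p=\sigm\lambda$, where $\lambda$ has weights $w_j$. Then
\[
\min\Big(1,\sum_{j\notin J}w_j^2\Big)\leq C_12^r\,\E_z\big(p(z)-\pi(z)\big)^2,
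\qquad C_1=4800.
\]
\end{prop}

\begin{proof}
Condition on $z_J$ being a fixed zero of the form. This event has
probability at least $2^{-r}$, and on it $\pi=\frac12$. Now $\lambda$ is a
constant plus a symmetric variable $S$, of variance
$v=\frac14\sum_{j\notin J}w_j^2$ and fourth moment at most $3v^2$. By the
Paley--Zygmund inequality, $S^2\geq v/2$ with probability at least $1/12$.
By symmetry, $\lambda^2\geq v/2$ with probability at least $1/24$. Finally,
$|\sigm t-\frac12|\geq\min(|t|,1)/5$.
\end{proof}

We can now replace the single layer of Proposition~\ref{prop:noise} by all
layers of a given shape.

\begin{prop}
\label{prop:small}
From $\Psi$ one can compute in polynomial time an $r$-local sign layer
$\Pi_1$ of shape $(m_1,n_1)$ with $m_1<n_1$, a sampler for a distribution
$P_1$, and $\delta\in(0,1)$, with $2^r$ and $1/\delta$ polynomial in
$|\Psi|$, such that:
\begin{itemize}
\item If $\Psi$ is true, then $P_1=\Pi_1Q_1$ for some $Q_1$.
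\item If $\Psi$ is false, then $\TV(P_1,\theta Q)\geq\delta$ for every
layer $\theta$ of shape $(m_1,n_1)$ and every $Q$.
\end{itemize}
\end{prop}

\begin{proof}
Let $(m_0,n_0)$ be the shape of $\Pi_0$. For a given $\tau$, put
$m_1=m_0+\tau$ and $\beta=\gamma^2/(C_2m_1n_0^2)$, with $C_2$ large. Let
$\Pi_1=\Pi_0^+$. Let $\alpha$ be the largest power of $\frac12$ not
exceeding $(\beta/12n_1)^2$, and put $\delta=\alpha\gamma/8$. Choose the
least admissible $\tau$ with $(\tau+1)2^{-\tau}\leq\delta$. Both $1/\eta$
and $1/\delta$ are polynomial in $|\Psi|$ and $\tau$, so $2^\tau$ is
polynomial in $|\Psi|$.

Let $P^0$ have zero panels and uniform payload, and define
\[
P_1\deq(1-\alpha)P^++\alpha P^0 .
\]
If $\Psi$ is true, $\Pi_1$ generates $P^0$ from $\mu=0$ and $h\sim Q_0$.
Hence it generates $P_1$.

Suppose that $\Psi$ is false and that $\TV(P_1,\theta Q)<\delta$. Put
$P'=(1-\alpha)\theta Q+\alpha\Unif$. Then $\TV(P^+,P')\leq3\alpha$, and
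$P^+\leq RP'$ with $R=2^{n_1}/\alpha$. Wherever $P^+>P'$ we have
$P^+\log(P^+/P')\leq(P^+-P')(1+\log R)$. Therefore
\[
\KL{P^+}{P'}\leq3\alpha\big(1+n_1+\log(1/\alpha)\big)\leq\beta .
\]
By Proposition~\ref{prop:pin}, after relabelling, each payload unit
satisfies $\E_z(p_i-\pi_i)^2\leq2\beta$.

This average bound extends to \emph{every} hidden state. Let $J$ be the set
of at most four units on which the form of $\pi_i$ depends. Any state $z$
agrees on $J$ with a state $z'$ for which
$|p_i(z')-\pi_i(z')|\leq\sqrt{32\beta}$. By
Proposition~\ref{prop:weights} and the Cauchy--Schwarz inequality, the
weights outside $J$ have absolute sum $O(\sqrt{m_1\beta})$. Hence
$|p_i(z)-\pi_i(z)|=O(\sqrt{m_1\beta})$, which is at most $\gamma/(4n_0)$
when $C_2$ is large. So, for every $z=(\mu,h)$, the payload distribution
under $\theta$ is within total variation $\gamma/4$ of $\Pi_0(\cdot|h)$.
The mean of $\varphi$ under it is thus at most $\gamma/2$.

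Consider the function
\[
\Phi\deq\big(\varphi(\text{payload})-\gamma/2\big)\,
\mathbf 1[\text{all panel units are }0],
\]
whose range lies in an interval of length $2$. Payload and panels are
independent given $z$, so $\Phi$ has mean at most $0$ under $\theta Q$. Its
mean under $P^0$ is at least $\gamma/2$. Its mean under $P^+$ is at least
$-2(\tau+1)2^{-\tau}\geq-2\delta$, because clear states have nonzero
panels. So its mean under $P_1$ is at least
$\alpha\gamma/2-2\delta=2\delta$. This gives
$\TV(P_1,\theta Q)\geq\delta$, a contradiction.
\end{proof}

\subsection{From a small gap to a nearly linear gap}
\label{sec:amplify}

Taking many independent copies of $P_1$ is not enough, since a wide layer
may share its hidden units among the copies. Proposition~\ref{prop:pin}
will make the weights between copies small. But there are very many such
weights, and on a well-chosen hidden state their total effect can be large.
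We show that this effect carries too little information to help.

Call a block of $n_1$ visible units \emph{$\xi$-narrow} if, after
discarding some $m_1$ hidden units, the weights from the other hidden units
to this block have sum of squares at most $\xi$. This is tested by
discarding the $m_1$ columns of largest norm. It is unaffected by
relabelling.

\begin{prop}
\label{prop:sum}
Suppose $\Psi$ is false. Let $A\geq1$, $T\geq4/\delta^2$ and
$\xi=\delta^8/(10^4A^2n_1)$. Let $\theta$ be a layer with $m\leq AT$ hidden
units and with $T$ disjoint $\xi$-narrow blocks. Then there is an event
$\mathcal E$, depending only on these blocks, such that
\[
P_1^{\otimes T}(\mathcal E)\geq\tfrac12,\qquad
P_\theta(\mathcal E|z)\leq e^{-\delta^2T/4}\quad\text{for every }z.
\]
\end{prop}

\begin{proof}
Ignore all other visible units. Let $W$ be the weight matrix with the
discarded entries of each block set to zero. Its columns satisfy
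$\sum_j\|W_j\|_2^2\leq\xi T$.

We approximate $Wz$ by Maurey's sampling argument \cite{Pisier}. Put
$\rho=\delta^4/(192A^2)$. Given $z$, form a set $S$ by keeping each $j$
with $z_j=1$ independently with probability $\rho$, and put
$b_S=\rho^{-1}\sum_{j\in S}W_j$. Then $\E|S|\leq\rho m$ and
$\E\|Wz-b_S\|_2^2\leq\xi T/\rho$. By Markov's inequality and the
Cauchy--Schwarz inequality, some $S$ satisfies
\begin{equation}
|S|\leq3\rho m,\qquad
\|Wz-b_S\|_1\leq T\sqrt{3n_1\xi/\rho}\leq\delta^2T/4 .
\label{eq:net}
\end{equation}
The binary entropy at $3\rho$ is at most $2\sqrt{3\rho}$. So there are at
most $e^{2m\sqrt{3\rho}}\leq e^{\delta^2T/4}$ sets of size at most
$3\rho m$.

For each such set, let $\theta_S$ be obtained from $\theta$ by replacing
the term $Wz$ with the constant $b_S$. Each block of $\theta_S$ is a layer
of shape $(m_1,n_1)$. Proposition~\ref{prop:small} and the minimax theorem
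give, for block $t$, a function $\varphi_{S,t}$ with values in $[0,1]$
whose mean under $P_1$ exceeds its mean under $P_{\theta_S}(\cdot|z)$ by at
least $\delta$, for all $z$. Let $\mathcal E_S$ be the event
\[
\sum_{t=1}^T\big(\varphi_{S,t}(x^{(t)})-\E_{P_1}\varphi_{S,t}\big)\geq-\delta T/2,
\]
where $x^{(t)}$ is block $t$. By Hoeffding's inequality,
$P_1^{\otimes T}(\mathcal E_S^c)$ and $P_{\theta_S}(\mathcal E_S|z)$ are
both at most $e^{-\delta^2T/2}$.

Put $\mathcal E=\bigcap_S\mathcal E_S$. Then
$P_1^{\otimes T}(\mathcal E^c)\leq e^{-\delta^2T/4}\leq\frac12$. Given $z$,
choose $S$ as in \eqref{eq:net}. Since $\log\sigm$ is $1$-Lipschitz,
$P_\theta(\mathcal E|z)\leq e^{\delta^2T/4}P_{\theta_S}(\mathcal E_S|z)
\leq e^{-\delta^2T/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from Proposition~\ref{prop:small}. Put $A=3(m_1+n_1)$, and take $\xi$
as in Proposition~\ref{prop:sum}. Choose a positive integer
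$b=O(\log(n_1/\delta))$, and then a power of two $\alpha\leq\frac12$ with
$1/\alpha$ polynomial in $|\Psi|$, such that
\begin{equation}
2n_1\big(e^{-b}+\alpha(b+1)\big)\leq\delta^2/32 .
\label{eq:balpha}
\end{equation}
Set
\[
c=\min\Big(\frac{\alpha\xi}{C_12^r},\frac{\delta^2}{32}\Big),\qquad
T=\lceil5A/c\rceil^{\lceil1/\eps\rceil}.
\]
For fixed $\eps$, the number $T$ is polynomial in $|\Psi|$.

Let $\Pi_2$ consist of $2T$ disjoint copies of $\Pi_1$, together with
$2Tn_1$ \emph{spare} hidden units which occur in none of its forms. Take
its extension $\Pi_2^+$ with $\beta=1$ and the least admissible $\tau$. Let
$(m,n)$ be the shape of $\Pi_2^+$, and let $P^+$ now refer to this
extension. Its payload consists of $2T$ blocks of $n_1$ units.

We have $m=2T(m_1+n_1)+\tau$ with $\tau$ logarithmic in $T(m_1+n_1)$. After
increasing $T$ to an absolute constant if necessary, $T\leq m\leq AT$. The
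choice of $T$ then gives
\begin{equation}
cT>m^{1-\eps}+3 ,
\label{eq:T}
\end{equation}
and in particular $T\geq4/\delta^2$.

Let $P^0$ now have zero panels and payload distribution
$P_1^{\otimes2T}$. The data distribution is
\[
P_\D\deq(1-\alpha)P^0+\alpha P^+ ,
\]
which has a polynomial-size sampler. Let $\theta^1=B\Pi_2^+$, with $B$ an
integer between $\log n$ and $2+\log n$. Let $\theta^0$ have the same
panels as $\theta^1$, but give its $i$-th payload unit the form
$b(2s_i-1)$, where $s_i$ is the $i$-th spare unit. All these parameters are
integers of magnitude $O(\log^2n)$.

The test accepts a layer if at least $T$ of its $2T$ payload blocks are
$\xi$-narrow. It accepts $\theta^1$. It rejects $\theta^0$, since
$n_1>m_1$. We establish four estimates.

\emph{(a) If $\Psi$ is true, then $\Delta(\theta^1)\leq1$.} The sign layer
$\Pi_2^+$ generates $P^0$ from $\mu=0$ and independent samples of $Q_1$. So
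it generates $P_\D$, and \eqref{eq:gain} applies.

\emph{(b) Whatever $\Psi$ is, $\Delta(\theta^0)\leq\delta^2T/32+1$.} To
approximate $P^0$, set $\mu=0$ and draw the spare units from
$P_1^{\otimes2T}$. By joint convexity, the divergence is at most
$ne^{-B}+2Tn_1e^{-b}$. To approximate $P^+$, draw $z$ uniformly. Each
payload unit takes either value with probability at least $e^{-b-1}$, so
the divergence is at most $ne^{-B}+2Tn_1(b+1)$. Mix these two latent
distributions with weights $1-\alpha$ and $\alpha$, and use
\eqref{eq:balpha}.

\emph{(c) Whatever $\Psi$ is, every rejected layer has
$\Delta(\theta)\geq cT-2$.} Let $Q$ attain the deficit, and put
$D=\KL{P^+}{\theta Q}$. Suppose first that $D\leq m$. By
Propositions~\ref{prop:pin} and~\ref{prop:weights}, after relabelling,
\[
\sum_{i\in\mathrm{payload}}\min(1,\|w^{(i)}\|_2^2)\leq C_12^r(D+1),
\]
where $w^{(i)}$ lists the weights of unit $i$ from outside its own copy of
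$\Pi_1$. A block that is not $\xi$-narrow contributes at least $\xi$ to the
sum, and there are more than $T$ such blocks. So
$D\geq\xi T/(C_12^r)-1$. This also holds if $D>m$, since $m\geq T$.

The quantity
$(1-\alpha)\KL{P^0}{\theta Q}+\alpha D-\KL{P_\D}{\theta Q}$ is the mutual
information between a sample and its mixture component, so it is at most
$\log2$. Thus $\Delta(\theta)\geq\alpha D-\log2\geq cT-2$.

\emph{(d) If $\Psi$ is false, every accepted layer has
$\Delta(\theta)\geq\delta^2T/16-1$.} The event of
Proposition~\ref{prop:sum} has $P_\D(\mathcal E)\geq\frac14$. By data
processing, for every $Q$,
\[
\KL{P_\D}{\theta Q}\geq
P_\D(\mathcal E)\log\frac1{(\theta Q)(\mathcal E)}-\log2
\geq\frac{\delta^2T}{16}-1 .
\]

Now let $\theta$ satisfy \eqref{eq:near}. If $\Psi$ is true, then (a) and
\eqref{eq:T} give $\Delta(\theta)<cT-2$, so $\theta$ is accepted by (c). If
$\Psi$ is false, then (b) and \eqref{eq:T} give
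$\Delta(\theta)<\delta^2T/16-2$, so $\theta$ is rejected by (d).

Finally, if $\Psi$ is false, (c) and (d) show that every layer has deficit
at least $cT-2>m^{1-\eps}+1$.
\end{proof}

\subsection{Relation with joint training and data incorporation}
\label{sec:joint}

The likelihood of a complete model involves a fixed number of nested sums,
however deep the model is. The latent marginal, on the other hand, can be
optimized by iterating the \emph{data incorporation} map of
\cite[Proposition~7]{AO},
\begin{equation}
Q_{t+1}(h)=Q_t(h)\,\E_{x\sim P_\D}\frac{P_\theta(x|h)}{(\theta Q_t)(x)},
\label{eq:inc}
\end{equation}
and each iteration adds two nested sums. This accounts for the three
statements of Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rounding the parameters to a grid of mesh $\zeta/(n(m+1))$ changes every
log-probability by at most $\zeta$. We may therefore describe $\theta$ with
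polynomially many bits. Also $P_\theta(x|h)\geq e^{-V}$, where
$V=n((m+1)B+1)$.

For a polynomial top model, $(\theta P_{\theta_J})(x)$ is a ratio of two
sums of positive terms. After rounding the terms, Stockmeyer's theorem
approximates its logarithm in $\PH$. The negative log-likelihood is an
average, over the random bits of the sampler, of numbers in $[0,V]$. A
second application approximates it to inverse polynomial additive error.
One more $\NP$ oracle maximizes the resulting estimate of the
log-likelihood over the parameters. This proves the first item.

For the others we use the classical convergence argument for the
Blahut--Arimoto iteration \cite{Arimoto,Blahut,CT}. Start \eqref{eq:inc}
from the uniform distribution $Q_0$, and put
$\mathcal L_t=\E_{P_\D}\log\theta Q_t$. By \cite[Proposition~7]{AO},
$\mathcal L_t$ is nondecreasing and a maximizer $\hat Q$ of \eqref{eq:U} is
a fixed point. So, for $h$ in the support of $\hat Q$, the numbers
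$P_\D(x)P_\theta(x|h)/(\theta\hat Q)(x)$ sum to one. Apply Jensen's
inequality to \eqref{eq:inc} with these weights, and average over
$h\sim\hat Q$. This gives
\[
\E_{h\sim\hat Q}\log\frac{Q_{t+1}(h)}{Q_t(h)}\geq\U_\D(\theta)-\mathcal L_t .
\]
The left-hand sides telescope to at most $m\log2$. Hence
\[
0\leq\U_\D(\theta)-\mathcal L_t\leq(m\log2)/t .
\]

We have $Q_t(h)\geq2^{-m}e^{-tV}$, so polynomially many bits suffice when
$t$ is polynomial. If each sum and each arithmetic operation has relative
error $\zeta$, an error $e$ on $\log Q_t$ becomes at most $2e+O(\zeta)$ on
$\log Q_{t+1}$. The final error is $O(2^t\zeta)$.

For accuracy $\eps m$, take $t=\lceil4/\eps\rceil$. Then $\zeta$ can be
inverse polynomial, and Stockmeyer's theorem is applied a fixed number of
times. For accuracy $1/k$, take $t=4mk$ and $\zeta$ exponentially small.
Evaluate the sums term by term, recomputing values when they are needed.
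The recursion has depth $O(t)$ and uses polynomial space at each level.
Maximization over $\theta$ is done with one more $\NP$ oracle in the first
case, and by enumeration in the second.
\end{proof}

\subsection{Relation with rich inference}

Arnold and Ollivier argue that the inference model should be richer than
the generative one, and observe that an extra hidden layer in the encoder
helps. Pareek and Risteski \cite{Pareek} proved a separation of this kind:
if one-way permutations exist, some small generators have a posterior that
no polynomial-size encoder approximates.

The BLM criterion asks less of an encoder. Only the marginal $q_\D$
matters, so an encoder may ignore its input and sample a good prior when
one is available. The generator may also be changed to suit the encoder.
Corollary~\ref{cor:inference} allows both, and also allows gates that would
invert any one-way function. Its complexity assumption is different from
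that of \cite{Pareek}.

\begin{proof}[Proof of Corollary~\ref{cor:inference}]
The probability $(\theta q_\D)(x)$ is the average of $P_\theta(x|h)$ over
the random bits of the sampler and of the inference circuit. Likewise,
$P_\D(x)$ is an average of indicators, and $-\log P_\D(x)$ is polynomially
bounded on the outputs of the sampler. As in the previous proof, the
minimum of $\KL{P_\D}{\theta q_\D}$ over the allowed pairs $(\theta,q)$ can
be approximated to within $1/4$ in $\PH$. Satisfiability gates add only one
level.

Apply this to the instances of Theorem~\ref{thm:main}. For false formulas
the minimum exceeds $m^{1-\eps}+1$. If it were at most $m^{1-\eps}$ on all
but finitely many of the instances arising from true formulas, then truth
would be decidable in $\PH$. So it exceeds $m^{1-\eps}$ on infinitely many
of them, and on these $\Delta(\theta^1)\leq1$.
\end{proof}

\subsection{Relation with other likelihood bounds and hardness results}
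\label{sec:related}

For a fixed layer, \eqref{eq:U} is the nonparametric mixture likelihood
studied by Lindsay \cite{Lindsay}. Related optimistic quantities were used
for deep belief networks in \cite{Theis} and for variational auto-encoders
in \cite{Mattei}. Lastras \cite{Lastras} identified the optimization of the
prior with a rate--distortion problem, and used this to bound the possible
gain in likelihood. These works do not determine the complexity of
maximizing such a bound over the bottom layer.

Long and Servedio \cite{Long} showed that the probabilities of a given
restricted Boltzmann machine are $\NP$-hard to approximate. Approximate
counting removes that obstacle, whereas it does not remove the one in
Theorem~\ref{thm:main} unless $\PH=\PSPACE$.

Convex problems of exponential size have been studied in complexity theory,
for instance as zero-sum games \cite{FIKU} and as games with no-signalling
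provers, whose value is $\PSPACE$-complete to approximate \cite{IKM,Ito}.
The second case is the closest precedent for Proposition~\ref{prop:noise}.
In particular, the idea that a proof system for $\PSPACE$ can remain sound
against distributions of answers that are only locally consistent appears
in \cite{IKM}. In those problems the constraints are part of the input. In
training, the learner chooses the layer, and
Propositions~\ref{prop:pin}--\ref{prop:sum} serve to control that choice.

\section{Identifying the hidden units}
\label{sec:pinproof}

It remains to prove Proposition~\ref{prop:pin}. The displays will give a
bijection between the hidden states of the two layers. The probes will show
that it is a relabelling on most states.

\subsection{Recognizing a facet}

A \emph{facet} of a Boolean cube is a set on which one coordinate is fixed.
We need an elementary statement in the spirit of the theorem of Friedgut,
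Kalai and Naor \cite{FKN}.

\begin{prop}
\label{prop:facet}
Let $(d+1)\kappa<\frac12$, and let $S\subset\{0,1\}^d$ have density within
$\kappa$ of $\frac12$. Let $\lambda$ be affine. Suppose that, outside an
exceptional set of density at most $\kappa$, we have $|\lambda|\leq\frac12$
on $S$ and $\lambda\leq-2$ off $S$. Then $S$ differs from a facet on a set
of density at most $3\kappa$.
\end{prop}

\begin{proof}
By the edge-isoperimetric inequality of the cube, at least
$\min(|S|,|S^c|)\geq(\frac12-\kappa)2^d$ edges leave $S$. At most
$d\kappa2^d$ edges meet the exceptional set. So some edge leaving $S$ has
no exceptional endpoint, and $\lambda$ changes by at least $\frac32$ along
it.

Orient all edges in this direction so that $\lambda$ increases. If the
lower endpoint of such an edge is in $S$ and is not exceptional, then
$\lambda\geq1$ at the upper endpoint, which must be exceptional. So $S$ has
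at most $\kappa2^d$ points in the lower facet. Given its size, it misses at
most $2\kappa2^d$ points of the upper facet.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pin}}

Write $a$ for a hidden state of $\Pi^+$. Index the components of $P'$ by
$z\in\{0,1\}^m\cup\{*\}$, with weights $Q(z)$, where $*$ is the uniform
component and $p_i(*)=\frac12$. Put
\[
\mathcal C(a)=\KL{\Pi^+(\cdot|a)}{P'},\qquad
d(a,z)=\sum_i\big(\pi_i(a)-p_i(z)\big)^2,
\]
the sum running over all visible units. The uniform average of
$\mathcal C(a)$ equals $D$ plus the mutual information between the input
and output of $\Pi^+$. Hence
\begin{equation}
\E_a\mathcal C(a)\leq D+m\log2\leq2m .
\label{eq:cost}
\end{equation}

Consider the affinity $\sum_x\sqrt{P(x)P'(x)}$ of two distributions. By
Jensen's inequality it is at least $\exp(-\frac12\KL{P}{P'})$. It is
multiplicative over products. For Bernoulli distributions with means $\pi$
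and $p$, it is at most $\sqrt{1-(\pi-p)^2}\leq e^{-(\pi-p)^2/2}$. Since the
square root is subadditive, we obtain
\begin{equation}
e^{-\mathcal C(a)/2}\leq\sum_z\sqrt{Q(z)}\,e^{-d(a,z)/2}.
\label{eq:affinity}
\end{equation}

\paragraph{Matching the states.}
Say that $z$ is \emph{near} a clear state $a$ if $d(a,z)<K/4$. Because of
the displays, the mean vectors of two distinct clear states are at
Euclidean distance at least $\sqrt K$. So each $z$ is near at most one
clear state. The component $*$ is near none.

By \eqref{eq:cost} and admissibility, the clear states with
$\mathcal C(a)\leq2m/\eta$ have density at least $1-2\eta$. For such a
state, the components that are not near it contribute to
\eqref{eq:affinity} at most
\[
e^{m-K/8}\leq\eta e^{-m/\eta}\leq\eta e^{-\mathcal C(a)/2}.
\]
So each of these states has a near component. Only $2^m$ components are
available, so at most $2\eta2^m$ of these states have more than one. Let
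$G$ be the set of those having exactly one, denoted $\sigma(a)$. Then $G$
has density $g\geq1-4\eta$, the map $\sigma$ is injective, and
\eqref{eq:affinity} gives
\[
d(a,\sigma(a))\leq\mathcal C(a)+\log Q(\sigma(a))-2\log(1-\eta),
\qquad a\in G .
\]
By concavity, $\sum_{a\in G}\log Q(\sigma(a))\leq-|G|\log|G|$. This nearly
cancels the term $m\log2$ in \eqref{eq:cost}:
\begin{align}
2^{-m}\sum_{a\in G}d(a,\sigma(a))
&\leq D+(1-g)m\log2-g\log g-2\log(1-\eta)\notag\\
&\leq D+12m\eta .
\label{eq:match}
\end{align}
Extend $\sigma$ to a bijection of $\{0,1\}^m$, and let
$\psi=(\psi_1,\dots,\psi_m)$ be its inverse.

\paragraph{Matching the units.}
The bound in \eqref{eq:match} is at most $2m$, so some panel contributes at
most $2m/K\leq\eta/100$ to it. By Markov's inequality, outside a set of
states $z$ of density $5\eta$, every unit of this panel satisfies
$|p_i(z)-\pi_i(\psi(z))|\leq\frac1{10}$. On these states, the form
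$\lambda_{kj}$ that $\theta$ assigns to the probe $(k,j)$ of this panel
satisfies
\[
|\lambda_{kj}(z)|\leq\tfrac12\ \text{ if }\psi_k(z)=\psi_j(z)=1,
\qquad\lambda_{kj}(z)\leq-2\ \text{ otherwise.}
\]
We apply Proposition~\ref{prop:facet} several times with $\kappa=O(\eta)$,
which is allowed when $C_0$ is large. A \emph{literal} is a function $z_l$
or $1-z_l$. Note that the coordinates of $\psi(z)$ are independent fair
bits when $z$ is uniform, since $\psi$ is a bijection.

First take $j=k\leq\tau$ and $S=\{\psi_k=1\}$. We find that $\psi_k$ equals
a literal outside a set of density $O(\eta)$. By independence, different
$k$ give literals in different variables. Relabel $\theta$ so that these
literals are $z_1,\dots,z_\tau$, and put $F_k=\{z_k=1\}$.

Next fix $j>\tau$. Inside the cube $F_k$, the set $\{\psi_j=1\}$ has
density $\frac12+O(\eta)$, and $\psi_k=1$ outside density $O(\eta)$. Using
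$\lambda_{kj}$, we find that $\psi_j$ equals a literal $L_{kj}$ on $F_k$,
outside density $O(\eta)$. Since $\psi_j$ is nearly balanced on each
$F_k\cap F_{k'}$, the variable of $L_{kj}$ is not among
$z_1,\dots,z_\tau$. Two different literals in the remaining variables
disagree on at least half of $F_1\cap F_k$. Hence $L_{kj}=L_{1j}$ for all
$k\leq\tau$.

The facets $F_k$ cover the cube except for density $2^{-\tau}\leq\eta$. So
$\psi_j=L_{1j}$ outside density $O(\tau\eta)$. By independence again,
different $j$ give different variables. After a further relabelling,
$\psi(z)=z$ outside a set of density $O(m^2\eta)$.

\paragraph{The payload.}
On the states with $\psi(z)=z\in G$, the squared error of the payload is at
most $d(z,\sigma(z))$. The other states have density $O(m^2\eta)$, and on
each of them the error is at most $n_0$. By \eqref{eq:match},
\[
\sum_{i\in\mathrm{payload}}\E_z\big(p_i(z)-\pi_i(z)\big)^2
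\leq D+O(m^2n_0\eta),
\]
where the implied constant does not depend on $C_0$. For $C_0$ large enough
this is at most $D+\beta$. \qed

\section*{Conclusions}

The guarantee for optimistic layer-wise training starts from the best
optimistic lower layer. For data given by a sampler, we have shown that
finding this layer, or comparing two candidates, is $\PSPACE$-hard even
with a tolerance of $m^{1-\eps}$ nats. With bounded parameters, tolerance
$\eps m$ and accurate joint training are both within the polynomial
hierarchy.

Unless the hierarchy collapses, the guarantee therefore cannot be made
effective in general by a better optimizer, or by a richer inference model
of polynomial size. These are worst-case statements, compatible with the
gains observed in \cite{AO} on particular datasets.

We have left open the tolerances between the two regimes, such as
$m/\log m$. It would also be useful to know which conditions on the data
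make a few steps of data incorporation sufficient.

\begin{thebibliography}{99}

\bibitem{Arimoto}
S.~Arimoto. An algorithm for computing the capacity of arbitrary discrete
memoryless channels. \emph{IEEE Trans. Inform. Theory}, 18:14--20, 1972.

\bibitem{AO}
L.~Arnold and Y.~Ollivier. Layer-wise training of deep generative models.
arXiv:1212.1524, 2012.

\bibitem{Blahut}
R.~Blahut. Computation of channel capacity and rate-distortion functions.
\emph{IEEE Trans. Inform. Theory}, 18:460--473, 1972.

\bibitem{CT}
I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating
minimization procedures. \emph{Statistics \& Decisions}, Suppl.~1:205--237,
1984.

\bibitem{FIKU}
L.~Fortnow, R.~Impagliazzo, V.~Kabanets, and C.~Umans. On the complexity of
succinct zero-sum games. \emph{Computational Complexity}, 17:353--376, 2008.

\bibitem{FKN}
E.~Friedgut, G.~Kalai, and A.~Naor. Boolean functions whose Fourier
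transform is concentrated on the first two levels. \emph{Adv. Appl. Math.},
29:427--437, 2002.

\bibitem{Hinton2006}
G.~Hinton, S.~Osindero, and Y.-W. Teh. A fast learning algorithm for deep
belief nets. \emph{Neural Computation}, 18:1527--1554, 2006.

\bibitem{Ito}
T.~Ito. Polynomial-space approximation of no-signaling provers.
arXiv:0908.2363, 2009.

\bibitem{IKM}
T.~Ito, H.~Kobayashi, and K.~Matsumoto. Oracularization and two-prover
one-round interactive proofs against nonlocal strategies. In \emph{CCC},
pages 217--228, 2009.

\bibitem{Lastras}
L.~Lastras. Information theoretic lower bounds on negative log likelihood.
In \emph{ICLR}, 2019. arXiv:1904.06395.

\bibitem{Lindsay}
B.~Lindsay. The geometry of mixture likelihoods: a general theory.
\emph{Ann. Statist.}, 11:86--94, 1983.

\bibitem{Long}
P.~Long and R.~Servedio. Restricted Boltzmann machines are hard to
approximately evaluate or simulate. In \emph{ICML}, 2010.

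\bibitem{LFKN}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for
interactive proof systems. \emph{J. ACM}, 39:859--868, 1992.

\bibitem{Mattei}
P.-A. Mattei and J.~Frellsen. Leveraging the exact likelihood of deep
latent variable models. In \emph{NeurIPS}, 2018. arXiv:1802.04826.

\bibitem{Pareek}
D.~Pareek and A.~Risteski. The effects of invertibility on the
representational complexity of encoders in variational autoencoders.
arXiv:2107.04652, 2021.

\bibitem{Pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'analyse fonctionnelle}, \'Ecole Polytechnique,
1980--1981.

\bibitem{Shamir}
A.~Shamir. IP = PSPACE. \emph{J. ACM}, 39:869--877, 1992.

\bibitem{Shen}
A.~Shen. IP = PSPACE: simplified proof. \emph{J. ACM}, 39:878--880, 1992.

\bibitem{Stockmeyer}
L.~Stockmeyer. On approximation algorithms for \#P. \emph{SIAM J. Comput.},
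14:849--861, 1985.

\bibitem{SM}
L.~Stockmeyer and A.~Meyer. Word problems requiring exponential time. In
\emph{STOC}, pages 1--9, 1973.

\bibitem{Theis}
L.~Theis, S.~Gerwinn, F.~Sinz, and M.~Bethge. In all likelihood, deep
belief is not enough. \emph{J. Mach. Learn. Res.}, 12:3071--3096, 2011.

\bibitem{TV}
L.~Trevisan and S.~Vadhan. Pseudorandomness and average-case complexity via
uniform reductions. \emph{Computational Complexity}, 16:331--364, 2007.

\end{thebibliography}

\end{document}
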